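\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathsf{E}}
\newcommand{\Pp}{\mathsf{P}}
\newcommand{\op}{o_{\mathsf{P}}}
\newcommand{\Op}{O_{\mathsf{P}}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\tv}{\mathrm{tv}}
\newcommand{\sgn}{\operatorname{sign}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{How Many Artificial Samples? The Collapse of the Maximal Specification Test in Vector Multiplicative Error Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A hypothesis on the error law of a vector multiplicative error model can be tested by comparing the Laplace transform of $T$ residuals with those of $M$ artificial samples, and taking the mean or the maximum of the $M$ statistics. We determine what happens to these bootstrap tests when $M$ grows. The mean recovers the local power of the test that knows the null transform. The maximum behaves like the distance to the farthest point of a Kullback--Leibler ball, whatever the growth of $M$. As a consequence, if the artificial samples have size $T$ and $M\to\infty$ however slowly, the maximal test degenerates locally into a test of a single moment, and it can be much less powerful than with one artificial sample. Under a skewness condition, its exact separation rate is $(\log M)^{1/4}T^{-1/2}+(\log M/T)^{3/4}$. For the hypothesis of independent Gamma errors we verify the assumptions and show that the maximal test is consistent against copula alternatives if and only if $\log M=o(T)$.
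\end{abstract}

\section{Introduction}\label{sec:intro}

A vector multiplicative error model (vMEM) describes a non-negative time series as the componentwise product of its conditional mean and an independent error \citep{Engle,Cip}. Probability forecasts from such a model depend on the law of the error. \citet{HM} test a parametric hypothesis on this law through the Laplace transform (LT) of the residuals. When the null LT is intractable, they replace it by the empirical LT of an artificial sample. To weaken the dependence on the simulation, they draw $M$ such samples and use either the mean or the maximum of the resulting statistics. In their experiments, where $M\le10$, both versions generally gain power with $M$, and the mean gains more. This raises a natural question: does enough simulation give back the test that knows the null LT?

Tests with artificial samples go back to \citet{Friedman} and have been developed by \citet{CJMZ}, \citet{KGM} and \citet{EHM}. The two aggregation rules are taken from \citet{CJMZ}. \citet{GS} calibrate aggregates of a fixed number of randomized statistics, and \citet{Cha} show that the power of a Monte Carlo permutation test can oscillate with the number of permutations, although it converges to the exact power. We know of no power analysis of the mean or the maximum over a growing number of artificial samples.

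This paper answers the question. For the mean the answer is yes. For the maximum it is no, unless the artificial samples are much longer than the data. When they have the same length $T$ as the data, as in the algorithm of \citet{HM}, there are three regimes.
\begin{center}
\begin{tabular}{lll}
\hline
Growth of $M$ & The maximal test is & Separation rate\\
\hline
$1\ll\log M\ll\sqrt T$ & locally a two-sided test of one moment & $(\log M)^{1/4}\,T^{-1/2}$\\
$\sqrt T\ll\log M\ll T$ & locally a one-sided test of that moment & $(\log M/T)^{3/4}$\\
$\log M\gtrsim T$ & inconsistent & none\\
\hline
\end{tabular}
\end{center}
The second line requires a certain third moment to be non-zero, and the third is proved for the Gamma hypothesis.

All three regimes come from one approximation of the maximum, Theorem~\ref{th:ball}. Its closest precedents are the theorem of \citet{Goodman} that a large Gaussian sample fills an ellipsoid, and the log-concave analogue of \citet{Fresen}. Entropy sets describe the convex hull of exponentially many random points in \citet{DFM}. \citet{Kim} obtains the null limit of a maximum of kernel two-sample statistics in a moderate deviation range, where the largest eigenvalue dominates, as it does here. Theorem~\ref{th:ball} gives no extreme value limit, but it has no restriction on $M$, it is uniform in the law and in the centre, and its error is below the sampling noise. These are the properties that a power analysis needs.

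Section~\ref{sec:model} recalls the model and the tests. The general results are in Section~\ref{sec:max}, and Section~\ref{sec:gamma} treats Gamma errors. Section~\ref{sec:concl} concludes. The proofs are in the Appendix.

\section{Considered model and tests}\label{sec:model}

Let $x_1,\dots,x_T$ come from a stationary solution of
\[
x_t=\mu_t\odot\eps_t,\qquad \mu_t=\mu(\vartheta;\mathcal F_{t-1}),
\]
where $\mathcal F_{t-1}$ is the past and the $\eps_t$ are independent non-negative $d$-vectors with unit means and common law $F$. The null hypothesis is $F\in\{G_\varphi\}$, a parametric family. Let $\widehat\vartheta_T,\widehat\varphi_T$ be estimators and let $\widehat\eps_t$ be the residuals.

Fix a probability density $W$ on $\R^d_+=(0,\infty)^d$ and put $H=L^2(W)$, with inner product $\ip\cdot\cdot$ and norm $\|\cdot\|$. The Euclidean norm is $|\cdot|$. For $x\in[0,\infty)^d$ define $k_x\in H$ by $k_x(u)=e^{-u^\top x}$, and note that $\|k_x-k_y\|\le1$. The LT of a measure $Q$ is $L_Q=\int k_x\,dQ(x)$, and $L_\varphi$ is that of $G_\varphi$. Set
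\[
z_T=\frac1T\sum_{t=1}^Tk_{\widehat\eps_t}-L_{\widehat\varphi_T}.
\]
Given the data, draw $M$ independent samples of size $S$ from $G_{\widehat\varphi_T}$. Let $y_m$ be the empirical LT of the $m$th sample minus $L_{\widehat\varphi_T}$. The three statistics of \citet{HM} are
\[
S_{T,W}=T\|z_T\|^2,\qquad
\overline\Psi_{T,W,M}=\frac{TS}{T+S}\,\frac1M\sum_{m=1}^M\|z_T-y_m\|^2,\qquad
\widetilde\Psi_{T,W,M}=\frac{TS}{T+S}\,R_T^2,
\]
where $R_T=\max_{m\le M}\|z_T-y_m\|$. The last two do not involve $L_{\widehat\varphi_T}$, which cancels.

We call the corresponding tests the \emph{closed-form}, \emph{mean} and \emph{maximal} tests. Fix $\alpha\in(0,1)$. Each test rejects when its statistic exceeds the parametric bootstrap critical value. This is the $(1-\alpha)$-quantile of the statistic when the whole procedure, including estimation and simulation, is applied to a stationary series generated from $(\widehat\vartheta_T,G_{\widehat\varphi_T})$.

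Unless stated otherwise, limits are taken as $T\to\infty$, with
\[
M=M_T\to\infty,\qquad S=S_T,\qquad T=O(S).
\]
The simulation effort enters the results only through
\[
\rho=\rho_T=\frac{\log M}{S}.
\]

\section{The maximal statistic}\label{sec:max}

\subsection{A deterministic equivalent}

Let $\KL$ denote the Kullback--Leibler divergence. For a law $G$ on $[0,\infty)^d$ and $z\in H$ define
\[
D_{G,\rho}(z)=\sup\bigl\{\|L_Q-L_G-z\|:\ \KL(Q\,\|\,G)\le\rho\bigr\}.
\]

\begin{theorem}\label{th:ball}
Let $y_1,\dots,y_M$ be the centred empirical LTs of $M$ independent samples of size $S$ from $G$, and let $\rho=\log M/S$. For every $\eta>0$,
\[
\sup_{G}\ \sup_{z\in H}\ \Pp\Bigl\{\sqrt S\,\Bigl|\max_{m\le M}\|y_m-z\|-D_{G,\rho}(z)\Bigr|>\eta\Bigr\}\to0
\qquad\text{as }\min(M,S)\to\infty,
\]
where the first supremum is over all laws on $[0,\infty)^d$.
\end{theorem}

Taking the maximum therefore does remove the simulation noise. However, the statistic that remains measures the distance from the residuals to the \emph{farthest} law in a ball around the fitted one. If the ball is wide compared with $T^{-1/2}$, this distance responds to first order only to movements along the longest axis of the ball.

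\subsection{Asymptotics}

Fix $\vartheta_0$ and $\varphi_0$, and write $G_0=G_{\varphi_0}$. Let $\mathcal A\ni G_0$ be a class of error laws. For a sequence $F_T\in\mathcal A$ put $\delta_T=L_{F_T}-L_{G_0}$. Power always refers to data generated from $(\vartheta_0,F_T)$. Let $C_G$ be the covariance operator of $k_\eps$ for $\eps\sim G$, put $C=C_{G_0}$, and let $\tv$ be the total variation distance. We use the following assumptions.
\begin{itemize}
\item[A1] $\tv(G_\varphi,G_0)=O(|\varphi-\varphi_0|)$ as $\varphi\to\varphi_0$.
\item[A2] There is a centred Gaussian element $Z$ of $H$ such that, under $(\vartheta_0,F_T)$ for any sequence $F_T\in\mathcal A$,
\[
\widehat\vartheta_T=\vartheta_0+\op(1),\qquad|\widehat\varphi_T-\varphi_0|+\|z_T-\delta_T\|=\Op(T^{-1/2}),
\]
and $\sqrt T(z_T-\delta_T)\Rightarrow Z$ whenever $\delta_T\to0$.
\item[A3] Under $(\vartheta_T,G_{\varphi_T})$, for any $(\vartheta_T,\varphi_T)\to(\vartheta_0,\varphi_0)$, we have $\widehat\varphi_T-\varphi_T=\Op(T^{-1/2})$ and $\sqrt Tz_T\Rightarrow Z$.
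\item[A4] The largest eigenvalue $\lambda>0$ of $C$ is simple, with unit eigenfunction $v_0$, and $\ip{v_0}{Z}$ has positive variance.
\item[A5] The set $\{L_F-L_{G_0}:F\in\mathcal A\}$ contains a neighbourhood of zero in a two-dimensional subspace of $H$ that is not orthogonal to $v_0$.
\end{itemize}

Assumptions A2 and A3 concern only the closed-form statistic. They are versions, along sequences of models, of the convergence behind Theorem~1 of \citet{HM}, for alternatives with pseudo-true parameter $\varphi_0$. Assumption A5 supplies the alternatives used in the lower bounds. All five are verified in Section~\ref{sec:gamma}.

Let $z^\perp$ be the component of $z$ orthogonal to $v_0$, and define
\[
f(x)=\ip{v_0}{k_x-L_{G_0}},\qquad b=\frac1{3\lambda}\int f^3\,dG_0,\qquad
q(z)=\sqrt{\lambda/8}\;\ip{z^\perp}{(\lambda-C)^{-1}z^\perp}.
\]
For a functional $J$ on $H$, let $c_J$ be the $(1-\alpha)$-quantile of $J(Z)$.

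\begin{theorem}\label{th:local}
Let A1--A4 hold and let $\sqrt T\delta_T\to\delta\in H$. Then the power converges to $\Pp\{J(Z+\delta)>c_J\}$, which equals $\alpha$ for $\delta=0$, with $J$ as follows.
\begin{itemize}
\item[(a)] For the closed-form test and the mean test, $J(z)=\|z\|$.
\item[(b)] For the maximal test with $T\rho\to\tau\in[0,\infty)$, $J(z)=\sup_{\|w\|\le1}\|z-\sqrt{2\tau}\,C^{1/2}w\|$.
\item[(c)] For the maximal test with $T\rho\to\infty$ and $\sqrt T\rho\to\tau\in[0,\infty)$, $J(z)=|\ip{v_0}z-\tau b|$.
\item[(d)] For the maximal test with $\sqrt T\rho\to\infty$, $\rho\to0$ and $b\ne0$, $J(z)=-\sgn(b)\ip{v_0}z$.
\end{itemize}
\end{theorem}

By (b), the maximal test matches the closed-form test if $S\gg T\log M$. For $S=T$, however, $T\rho=\log M$ always diverges. In cases (c) and (d) the test uses the data only through the single moment
\[
\ip{v_0}{z_T}=\frac1T\sum_{t=1}^Tf(\widehat\eps_t)-\int f\,dG_{\widehat\varphi_T}.
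\]
Its limiting power is $\alpha$ on the whole hyperplane $\delta\perp v_0$. In case (d), and in case (c) with $\tau b\neq0$, the limit falls below $\alpha$ for suitable values of $\ip{v_0}\delta$.

\begin{remark}\label{rem:one}
Many artificial samples can be worse than one, even for fixed $M$. Let $S=T$ and $\delta_T=\delta/\sqrt T$ with $\delta\perp v_0$, which A5 permits with $\|\delta\|$ arbitrarily large. For $M=1$ we have $T\E\|y_1\|^2\le1$. Hence $\sqrt TR_T-\|\delta\|$ and the bootstrap version of $\sqrt TR_T$ are asymptotically bounded in probability, with bounds free of $\delta$. So the power eventually exceeds $0.99$ if $\|\delta\|$ is large. For the same $\delta$, part (c) holds however slowly $M$ grows. A diagonal argument then shows that the power $\pi_{T,M}$ of the maximal test satisfies
\[
\lim_{M\to\infty}\limsup_{T\to\infty}|\pi_{T,M}-\alpha|=0 .
\]
\end{remark}

The next theorem tells how large a departure must be in order to be detected in every direction. Put
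\[
\Delta_T=T^{-1/2}+(\rho/T)^{1/4}+\rho^{3/4}.
\]

\begin{theorem}\label{th:rate}
Let A1--A5 hold.
\begin{itemize}
\item[(a)] The power of the mean test tends to one if $\sqrt T\|\delta_T\|\to\infty$. The power of the maximal test tends to one if $\rho\to0$ and $\|\delta_T\|/\Delta_T\to\infty$.
\item[(b)] In the setting of Theorem~\ref{th:local}(c), take instead $\delta_T=(\rho/T)^{1/4}\delta$ with $\delta\perp v_0$. Then the power of the maximal test converges to $\Pp\{J(Z)+q(\delta)>c_J\}$.
\item[(c)] If $\sqrt T\rho\to\infty$, $\rho\to0$ and $b\ne0$, there are $F_T\in\mathcal A$ with $\|\delta_T\|\asymp\Delta_T$ for which the power of the maximal test tends to zero.
\end{itemize}
\end{theorem}

In (b) we have $(\rho/T)^{1/4}\asymp\Delta_T$, and the limit tends to $\alpha$ as $\delta\to0$. Together with Theorem~\ref{th:local}(b), this shows that for $\rho\to0$ the separation rate of the maximal test is exactly $\Delta_T$, provided that $b\ne0$ or $\rho=O(T^{-1/2})$. The mean test detects the alternatives in (b), for $\delta\neq0$, and those in (c) with probability tending to one.

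\begin{remark}\label{rem:order}
Discarding a vanishing fraction of the largest statistics does not help. If $M/n\to\infty$, all our theorems on the maximum hold for the $n$th largest of the $M$ statistics, with $\rho=\log(M/n)/S$. See the proof of Theorem~\ref{th:ball}.
\end{remark}

\section{Independent Gamma errors}\label{sec:gamma}

We now take the design simulated by \citet{HM}, in any dimension $d\ge2$. The conditional mean is
\[
\mu_t=\alpha_0+Ax_{t-1}+B\mu_{t-1},
\]
where $B$ is diagonal and the true $A+B$ has spectral radius below one. The parameter $(\alpha_{0,j},A_{j1},\dots,A_{jd},B_{jj})$ of each equation ranges over a compact box in $(0,\infty)^{d+1}\times(0,1)$, and the true value is interior. Under $G_\varphi$, $\varphi=(\beta_1,\dots,\beta_d)$, the components of the error are independent Gamma variables with unit means and shapes $\beta_j$. The estimators maximize the likelihood, computed with fixed non-negative initial values. We assume $\int|u|^2W(u)\,du<\infty$.

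Fix any $c_0\in(0,1)$. Let $\mathcal A$ consist of the copula alternatives: all laws with the same one-dimensional margins as $G_0$ whose correlation matrix has no eigenvalue below $c_0$.

\begin{proposition}\label{prop:gamma}
In this model A1--A5 hold for every $\varphi_0\in(0,\infty)^d$, and $v_0$ can be chosen positive. Moreover, $b\ne0$ for Lebesgue almost every $\varphi_0$.
\end{proposition}

The positivity of $v_0$ bears on the simulations of \citet{HM}. Their Gaussian and Clayton alternatives are positively quadrant dependent, so $L_F\ge L_{G_0}$ and $\ip{v_0}{L_F-L_{G_0}}>0$. None of them lies in the hyperplane to which the maximal test becomes blind.

The last theorem shows that too much simulation destroys consistency itself.

\begin{theorem}\label{th:cons}
Consider the maximal test in the model of this section.
\begin{itemize}
\item[(a)] If $\rho\to0$, its power tends to one for every $\varphi_0$ and every fixed $F\in\mathcal A\setminus\{G_0\}$.
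\item[(b)] For every $\rho_0>0$ there are $\varphi_0$ and a fixed $F\in\mathcal A\setminus\{G_0\}$ for which its power tends to zero along any subsequence with $\rho\ge\rho_0$.
\item[(c)] For every $\varphi_0$ with $b\ne0$ and every sufficiently small $\rho_0>0$, there is a fixed $F\in\mathcal A\setminus\{G_0\}$ for which its power tends to zero when $\rho\to\rho_0$.
\end{itemize}
In particular, the test is consistent against $\mathcal A\setminus\{G_0\}$ for all $\varphi_0$ if and only if $\log M=o(S)$.
\end{theorem}

\section{Conclusion}\label{sec:concl}

The mean and the maximum over artificial samples lead to different tests. The mean attains the local power of the closed-form test as soon as $M\to\infty$. The maximum does so when $S\gg T\log M$. With $S=T$ it first loses all local directions but one, then loses one sign of that direction, and finally becomes inconsistent. This gives a theoretical reason for the preference for the mean that \citet{HM} reached by simulation.

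The results are asymptotic and depend on $M$ through $\log M$, so they make no numerical prediction for $M=10$. We have not determined the exact separation rate in the exceptional case $b=0$, $\sqrt T\rho\to\infty$.

\section*{Appendix: Proofs}

The letters $c$ and $K$ denote positive constants that may change between occurrences. Put
\[
h_{G,\rho}(v)=\sup\{\ip v{L_Q-L_G}:\KL(Q\|G)\le\rho\},\qquad s_G(v)=\ip v{C_Gv}^{1/2}.
\]
Exchanging suprema gives
\begin{equation}\label{eq:dual}
D_{G,\rho}(z)=\sup_{\|v\|=1}\{h_{G,\rho}(v)-\ip vz\}.
\end{equation}
By Pinsker's inequality,
\begin{equation}\label{eq:pinsker}
\|L_Q-L_G\|\le\tv(Q,G)\le\sqrt{\KL(Q\|G)/2}.
\end{equation}
Since $k_x$ is bounded, $C_G$ and its trace are Lipschitz functions of $G$ in total variation. We also use the Donsker--Varadhan inequality $\int g\,dQ\le\KL(Q\|G)+\log\int e^g\,dG$.

Part (a) of the first lemma and the first expansion in part (c) are known \citep{AJ,Lam}. We include the proofs because we need uniformity.

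\begin{lemma}\label{lem:h}
Let $X=\ip v{k_\eps-L_G}$ with $\eps\sim G$, let $\psi(t)=\log\E e^{tX}$, and let $s=s_G(v)$.
\begin{itemize}
\item[(a)] $h_{G,\rho}(v)=\inf_{t>0}\{\psi(t)+\rho\}/t$.
\item[(b)] If $\|v\|=1$, then $|h_{G,\rho}(v)-s\sqrt{2\rho}|\le2\rho$.
\item[(c)] As $\rho\to0$, uniformly over $G$, $G'$ and unit $v$ with $s_G(v)$ and $s_{G'}(v)$ bounded away from zero,
\[
h_{G,\rho}(v)=s\sqrt{2\rho}+\frac{\E X^3}{3s^2}\,\rho+O(\rho^{3/2}),\qquad
h_{G,\rho}(v)-h_{G',\rho}(v)=O\bigl(\sqrt\rho\,\tv(G,G')\bigr).
\]
\end{itemize}
\end{lemma}

\begin{proof}
(a) The Donsker--Varadhan inequality gives ``$\le$''. Under $dQ_t=e^{tX-\psi(t)}dG$ the mean of $X$ is $\psi'(t)$, and $\KL(Q_t\|G)=t\psi'(t)-\psi(t)$. If this divergence equals $\rho$ for some $t$, equality holds at that $t$. Otherwise every $Q_t$ lies in the ball, so $h_{G,\rho}(v)\ge\psi'(t)\ge\psi(t)/t$, and we let $t\to\infty$.

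(b) We have $|X|\le1$ and may assume $s>0$. Put $t_0=\sqrt{2\rho}/s$ and $t=t_0/(1+t_0)$. Since $\psi(t)\le s^2t^2/\{2(1-t)\}$, part (a) gives $h_{G,\rho}(v)\le s\sqrt{2\rho}+\rho$. Conversely, let $dQ=(1+tX)\,dG$. From $(1+y)\log(1+y)\le y+y^2/2+|y|^3/2$ for $|y|\le1$ we get $\KL(Q\|G)\le s^2t^2(1+t)/2\le\rho$. The mean of $X$ under $Q$ is $ts^2\ge(t_0-t_0^2)s^2=s\sqrt{2\rho}-2\rho$.

(c) Each derivative of $\psi$ is bounded by an absolute constant. Hence $t\psi'(t)-\psi(t)=\rho$ has a root $t=\sqrt{2\rho}/s+O(\rho)$, at which the infimum in (a) is attained. At this root,
\[
\frac{\psi(t)+\rho}t=s\sqrt{2\rho}+\frac{(st-\sqrt{2\rho})^2}{2t}+\frac{t^2\,\E X^3}6+O(t^3),
\]
which gives the first claim. For $0\le t\le1$, the tilted variance $\psi''(t)$ is Lipschitz in $G$ in total variation, and $\psi(0)=\psi'(0)=0$. So the functions $\psi$ for $G$ and $G'$ differ by at most $Kt^2\tv(G,G')$. Inserting the minimizer for each law into the infimum for the other gives the second claim.
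\end{proof}

\begin{lemma}\label{lem:D}
Assume A4. Let $\rho\to0$, $\|z\|=o(\sqrt\rho)$ and $\tv(G,G_0)\to0$. Then
\begin{align}
D_{G,\rho}(z)&=D_{G_0,\rho}(z)+O\bigl(\sqrt\rho\,\tv(G,G_0)\bigr),\label{eq:D0}\\
D_{G_0,\rho}(z)&=\sqrt{2\lambda\rho}+|\ip{v_0}z-b\rho|+\frac{q(z)}{\sqrt\rho}+o\Bigl(\rho+\frac{\|z\|^2}{\sqrt\rho}\Bigr).\label{eq:D1}
\end{align}
If in addition $b\ne0$ and $\|z\|=o(\rho)$, then
\begin{equation}\label{eq:D2}
D_{G_0,\rho}(z)=D_{G_0,\rho}(0)-\sgn(b)\ip{v_0}z+o(\|z\|).
\end{equation}
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:h}(b), the expression maximized in \eqref{eq:dual} is $\sqrt{2\rho}\,\{s_{G_0}(v)+o(1)\}$, uniformly in $v$. This holds for both $G$ and $G_0$, and also with $0$ in place of $z$. Since $C$ is compact and $\lambda$ is simple, $\lambda-C$ is bounded below on the orthogonal complement of $v_0$. All these suprema can therefore be restricted to the two caps
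\[
v=\pm(1-\|w\|^2)^{1/2}v_0+w,\qquad w\perp v_0,\quad\|w\|\le r,
\]
where $r\to0$ sufficiently slowly. We also require $\|z\|/\sqrt\rho=o(r)$. Lemma~\ref{lem:h}(c) applies on the caps and gives \eqref{eq:D0}.

On the caps, $s_{G_0}(v)^2=\lambda-\ip w{(\lambda-C)w}$. So Lemma~\ref{lem:h}(c) shows that, uniformly in $w$,
\begin{align*}
h_{G_0,\rho}(v)-\ip vz={}&\sqrt{2\lambda\rho}\pm(b\rho-\ip{v_0}z)+o(\rho)\\
&-\{1+o(1)\}\sqrt{\frac\rho{2\lambda}}\,\ip w{(\lambda-C)w}-\ip w{z^\perp}.
\end{align*}
A term $O(\|w\|^2\|z\|)$ has been absorbed into the quadratic form. Without the factor $1+o(1)$, the second line is maximized at a point of norm $O(\|z\|/\sqrt\rho)=o(r)$, and its maximum is $q(z)/\sqrt\rho$. Bounding the factor above and below by constants tending to one, we see that the supremum of the second line is $\{1+o(1)\}q(z)/\sqrt\rho$. Choosing the better sign gives \eqref{eq:D1}.

If $b\ne0$ and $\|z\|=o(\rho)$, the suprema over the two caps are $\sqrt{2\lambda\rho}\pm b\rho+o(\rho)$. So the cap with the sign of $b$ gives the supremum, both for $z$ and for $0$. On this cap $\ip vz=\sgn(b)\ip{v_0}z+O(r\|z\|)$, which proves \eqref{eq:D2}.
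\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:ball}]
Let $\ell=S\rho$ and $D=D_{G,\rho}(z)$, and fix $\eta\in(0,1)$. We show that, uniformly in $G$ and $z$, as $\min(\ell,S)\to\infty$,
\begin{equation}\label{eq:tails}
e^\ell\,\Pp\{\sqrt S(\|y_1-z\|-D)\ge-4\eta\}\to\infty,\qquad
e^\ell\,\Pp\{\sqrt S(\|y_1-z\|-D)>3\eta\}\to0.
\end{equation}
Suppose that $e^\ell=M/n$. The numbers of samples falling in these two events are binomial, with means $\gg n$ and $o(n)$ respectively. Chebyshev's and Markov's inequalities then give the theorem, for $n=1$, and its version for the $n$th largest value in Remark~\ref{rem:order}.

Put $Y=\sqrt Sy_1$, $\Lambda(v)=\log\E e^{\ip vY}\ge0$ and $g_\ell=\sqrt S\,h_{G,\ell/S}$. By Lemma~\ref{lem:h}(a),
\begin{equation}\label{eq:g}
g_\ell(v)=\inf_{t>0}\frac{\Lambda(tv)+\ell}t.
\end{equation}
By \eqref{eq:pinsker}, $g_\ell$ is Lipschitz with constant $\sqrt{\ell/2}$, and $g_\ell(0)=0$.

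\emph{Lower bound.} Let $S\ge100/\eta^2$. By \eqref{eq:dual}, choose a unit $v$ with $g_\ell(v)-\sqrt S\ip vz\ge\sqrt SD-\eta$, and put $X=\ip vY$. Under $d\Pp_t=e^{tX-\Lambda(tv)}d\Pp$, the variable $X$ is a sum of $S$ independent and identically distributed terms, each within $S^{-1/2}$ of its mean. Let $m_t$ and $s_t^2\le1$ be the mean and variance of $X$ under $\Pp_t$. Then
\[
\Pp_t\{|X-m_t|\le\eta\}\ge\eta/4 .
\]
For $s_t\le\eta/2$ this follows from Chebyshev's inequality. For $s_t>\eta/2$, the standard normal law gives mass at least $0.47\eta/s_t$ to $[-\eta/s_t,\eta/s_t]$. The Berry--Esseen theorem bounds the error by $2/(s_t\sqrt S)\le0.2\eta/s_t$, and the claim follows.

Let $\ell'=\ell-\ell^{1/4}$. Since $tm_t\ge\Lambda(tv)$, continuity provides a $t>0$ with $t(m_t+\eta)-\Lambda(tv)=\ell'$. For this $t$, undoing the tilt gives
\[
\Pp\{X\ge m_t-\eta\}\ge(\eta/4)e^{-\ell'}.
\]
By \eqref{eq:g},
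\[
m_t+\eta\ge g_{\ell'}(v)\ge(\ell'/\ell)g_\ell(v)\ge g_\ell(v)-\ell^{-1/4}.
\]
Since $\sqrt S\|y_1-z\|\ge X-\sqrt S\ip vz$, the first part of \eqref{eq:tails} follows.

\emph{Upper bound.} We use a net in finitely many directions. In the remaining directions we use Gaussian smoothing, in the manner of \citet{CG}. The map $x\mapsto k_x$ extends continuously to the compact set $[0,\infty]^d$. Hence there is a subspace $H_0$ of finite dimension $p$, independent of $G$, that lies within distance $\eta$ of every $k_x$.

Let $V\perp H_0$ be finite-dimensional. At any point, the Laplacian of $\Lambda$ along $V$ is the trace of the covariance of the projection of $k_\eps$ onto $V$, under a tilted law. It is thus at most $\eta^2$. Fix $t>0$ and let $\xi$ be a centred Gaussian vector in $V$ with covariance $(t/\eta)I$. The heat equation gives
\[
\E_\xi\Lambda(v+\xi)\le\Lambda(v)+t\eta/2\qquad\text{for all }v\in H.
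\]
For $a\in H_0$ put $N=\E_\xi\exp\{\ip{ta+\xi}Y-\Lambda(ta+\xi)\}$, so that $\E N=1$. For $w\in V$ with $\|w\|\le1$, the divergence of the law of $tw+\xi$ from that of $\xi$ is at most $t\eta/2$. By the Donsker--Varadhan inequality,
\[
\log N\ge t\ip{a+w}Y-\Lambda(t(a+w))-t\eta
\]
for all such $w$. By Markov's inequality, outside an event of probability at most $e^{-\ell-t\eta}$,
\begin{equation}\label{eq:pac}
\ip{a+w}Y\le\frac{\Lambda(t(a+w))+\ell}t+2\eta\qquad\text{for all such }w.
\end{equation}
Let $V$ increase to a dense subspace of $H_0^\perp$. The events on which \eqref{eq:pac} fails increase with $V$, and both sides are continuous in $w$. So the same probability bound holds with $w$ ranging over the unit ball of $H_0^\perp$.

Now let $a$ range over an $\ell^{-1}$-net of the unit ball of $H_0$, of size at most $(3\ell)^p$. Let $1/t$ range over the multiples of $\ell^{-2}$ in $(0,2\ell^{-1/2}]$. Then \eqref{eq:pac} holds for all these $a$ and $t$, outside an event of probability at most
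\[
2\ell^{3/2}(3\ell)^p\,e^{-\ell-\eta\sqrt\ell/2}=o(e^{-\ell}).
\]
For $v=a+w$ we have $g_\ell(v)\le\sqrt\ell$, so the infimum in \eqref{eq:g} may be restricted to $1/t\le\frac32\ell^{-1/2}$. Rounding $1/t$ up to the grid does not increase $\Lambda(tv)/t$, by convexity, and it increases $\ell/t$ by at most $1/\ell$. Hence, outside the exceptional event,
\[
\ip vY\le g_\ell(v)+2\eta+1/\ell
\]
for all these $v$. Every unit vector is within $1/\ell$ of such a $v$. It follows first that $(1-1/\ell)\|Y\|\le\sqrt\ell+3$. It follows next, for large $\ell$, that $\ip vY\le g_\ell(v)+3\eta$ for every unit $v$. By \eqref{eq:dual}, $\sqrt S\|y_1-z\|\le\sqrt SD+3\eta$.
\end{proof}

\paragraph{Bootstrap critical values.}
Consider data generated from deterministic $(\vartheta_T,G_{\varphi_T})$ with $\vartheta_T\to\vartheta_0$ and $\varphi_T=\varphi_0+O(T^{-1/2})$. By A3, $\widehat\varphi_T-\varphi_0=\Op(T^{-1/2})$ and $\sqrt Tz_T\Rightarrow Z$. These are the only properties of the data used in the expansions below, which therefore apply with $\delta_T=0$.

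Suppose that a statistic, with a fixed centring and scaling, converges along all such sequences to a law with a unique $(1-\alpha)$-quantile. Its quantile then converges uniformly over $|\vartheta-\vartheta_0|\le r_T$ and $|\varphi-\varphi_0|\le K/\sqrt T$, for every $r_T\to0$ and every $K$. By A2, the normalized bootstrap critical value converges in probability to the limiting quantile. Bounds in probability transfer in the same way. We write $\widehat c_T$ for the bootstrap critical value of $R_T$.

\begin{proof}[Proof of Theorem~\ref{th:local}]
In all four cases $J(Z+\delta)$ has no atoms. This is clear in (c) and (d). In (a) and (b), $J^2$ is strictly convex, so each line meets a level set of $J$ at most twice. Moreover, $Z$ is the sum of a non-degenerate Gaussian element on a line and an independent remainder, and we may condition on the latter. The support of $J(Z)$ is an interval, because $J$ is continuous and the support of $Z$ is a subspace. So $c_J$ is unique. It remains to show that each statistic, suitably normalized, converges in law to $J(Z+\delta)$ or to its square.

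(a) The closed-form test is covered by A2. Let $\widehat G=G_{\widehat\varphi_T}$ and $\bar y=M^{-1}\sum_my_m$. Conditionally on the data,
\[
\E\|\bar y\|^2\le\frac1{SM},\qquad\E\|y_1\|^2=\frac{\operatorname{tr}C_{\widehat G}}S,\qquad\E\|y_1\|^4\le\frac3{S^2}.
\]
Expanding the squares and using A1, we obtain
\begin{equation}\label{eq:mean}
\frac TM\sum_{m=1}^M\|z_T-y_m\|^2-\frac TS\operatorname{tr}C=T\|z_T\|^2+\op(1+\sqrt T\|z_T\|).
\end{equation}

For the maximal test, Theorem~\ref{th:ball} applied conditionally on the data gives
\begin{equation}\label{eq:RD}
R_T=D_{\widehat G,\rho}(z_T)+\op(T^{-1/2}).
\end{equation}
Also, $\tv(\widehat G,G_0)=\Op(T^{-1/2})$ by A1.

(b) By Lemma~\ref{lem:h}(b) and \eqref{eq:dual},
\begin{equation}\label{eq:ell}
\Bigl|D_{G,\rho}(z)-\sup_{\|w\|\le1}\|z-\sqrt{2\rho}\,C_G^{1/2}w\|\Bigr|\le2\rho.
\end{equation}
Since $\sqrt T\rho\to0$ and $C_{\widehat G}^{1/2}\to C^{1/2}$ in probability, $\sqrt TR_T\Rightarrow J(Z+\delta)$.

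(c) Put $\omega_T=T^{-1/2}+\rho$. If $T\rho\to\infty$ and $\rho\to0$, then $\Delta_T=o(\sqrt\rho)$ and $\Delta_T^2/\sqrt\rho=O(\omega_T)$. So, whenever $\|z_T\|=\Op(\Delta_T)$, Lemma~\ref{lem:D} and \eqref{eq:RD} give
\begin{equation}\label{eq:master}
R_T-\sqrt{2\lambda\rho}=|\ip{v_0}{z_T}-b\rho|+q(z_T)/\sqrt\rho+\op(\omega_T).
\end{equation}
In case (c), $\omega_T=O(T^{-1/2})$ and $\sqrt Tq(z_T)/\sqrt\rho=\Op((T\rho)^{-1/2})$. Hence $\sqrt T(R_T-\sqrt{2\lambda\rho})\Rightarrow J(Z+\delta)$.

(d) Here $\|z_T\|=\op(\rho)$. By \eqref{eq:RD}, \eqref{eq:D0} and \eqref{eq:D2}, $\sqrt T\{R_T-D_{G_0,\rho}(0)\}\Rightarrow J(Z+\delta)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:rate}]
(a) The claim for the mean follows from \eqref{eq:mean}. Let $\lambda_G$ be the largest eigenvalue of $C_G$. The supremum in \eqref{eq:ell} is at most $\sqrt{2\lambda_G\rho}+\|z\|$. Taking for $w$ a leading eigenfunction with a suitable sign shows that it is at least $(2\lambda_G\rho+\|z\|^2)^{1/2}$. Since $\lambda_{\widehat G}-\lambda=\Op(T^{-1/2})$, we obtain
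\[
R_T\ge(2\lambda\rho+\|z_T\|^2)^{1/2}-\Op(\omega_T),\qquad\widehat c_T\le\sqrt{2\lambda\rho}+\Op(\omega_T).
\]
If the test does not reject, then $\|z_T\|^2\le\Op(\sqrt\rho\,\omega_T+\omega_T^2)=\Op(\Delta_T^2)$. By A2, this event has vanishing probability when $\|\delta_T\|/\Delta_T\to\infty$.

(b) By A2, $\sqrt T\ip{v_0}{z_T}\Rightarrow\ip{v_0}Z$, and $(T/\rho)^{1/4}z_T\to\delta$ in probability. So \eqref{eq:master} gives $\sqrt T(R_T-\sqrt{2\lambda\rho})\Rightarrow J(Z)+q(\delta)$. The normalized critical value tends to $c_J$, as before.

(c) In the subspace of A5 choose $\delta'$ with $\ip{v_0}{\delta'}=1$, and $\delta''\perp v_0$ with $0<q(\delta'')<|b|$. For large $T$ there is an $F_T\in\mathcal A$ with
\[
\delta_T=b\rho\,\delta'+\rho^{3/4}\delta'',
\]
and $\|\delta_T\|\asymp\rho^{3/4}\asymp\Delta_T$. Now $\omega_T\sim\rho$. By \eqref{eq:master}, in probability,
\[
\frac{R_T-\sqrt{2\lambda\rho}}\rho\to q(\delta''),\qquad\frac{\widehat c_T-\sqrt{2\lambda\rho}}\rho\to|b|.
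\]
Hence the power tends to zero.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:gamma}]
The density of $G_\varphi$ is a real-analytic function of $\varphi$ with values in $L^1$. This gives A1.

\emph{Assumptions A2 and A3.} We adapt the quasi-likelihood argument of \citet{FZ} to sequences of models. The class $\mathcal A$ is weakly compact. Passing to subsequences, we may treat both assumptions at once by supposing that $\vartheta_T\to\vartheta_0$, that $F_T$ has Gamma margins with shapes $\varphi_T\to\varphi_0$, and that $F_T\Rightarrow F\in\mathcal A$. Put $\delta_T=L_{F_T}-L_{\varphi_T}$. An LT is analytic, so it is determined by its class in $H$. Thus $F=G_0$ if $\delta_T\to0$.

Couple the errors, independently over $t$, so that they converge almost surely as $T\to\infty$. The errors and their logarithms then converge in every $L^p$. The stationary solution is
\[
\mu_t=\sum_{i\ge0}\ \prod_{l=1}^i\{A\operatorname{diag}(\eps_{t-l})+B\}\,\alpha_0 .
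\]
Each term converges in $L^1$, and the means of the terms decay geometrically, uniformly for large $T$. So $x_t$ converges in $L^1$. We use two consequences of stationarity. If a function of the coupled sequence converges in $L^1$, its time averages converge in probability to the mean of the limit, by the ergodic theorem. If martingale differences converge in $L^2$, they may be replaced by their limits in sums normalized by $T^{-1/2}$.

Fix an equation $j$ and write its parameter as $\theta=(a_0,a,\gamma)$, with true value $\theta_T\to\theta_0$. Put
\[
\mu_t(\theta)=\sum_{i\ge0}\gamma^i(a_0+a^\top x_{t-1-i}),\qquad n_i=1+|x_{t-1-i}|.
\]
On the parameter box, $\mu_t(\theta)\ge c\max(1,\gamma^in_i)$. Therefore $\gamma^in_i/\mu_t(\theta)\le K(\gamma^in_i)^{1/p}$ for every $p\ge1$. Termwise differentiation and Minkowski's inequality now show that $\sup_\theta|\partial^l\mu_t(\theta)|/\mu_t(\theta)$, $l=1,2$, is bounded in $L^p$, uniformly for large $T$. So is the supremum of $\mu_t(\theta')/\mu_t(\theta)$ over $\theta,\theta'$ in a small neighbourhood of $\theta_0$, which may depend on $p$. The initial values change $\mu_t(\theta)$ and its derivatives by at most $\bar\gamma^t\Op(1)$, uniformly in $t$ and $\theta$, for some $\bar\gamma<1$. They change the unnormalized sums below by $\Op(1)$ and can be ignored.

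The likelihood estimator $\widehat\theta$ minimizes $\sum_t\{\log\mu_t(\theta)+x_{t,j}/\mu_t(\theta)\}$. The summand converges in $L^1$, uniformly in $\theta$. By the bounds above, so does its Hessian near $\theta_0$, and the score converges in $L^2$. In the limiting model, $x_t$ has a non-singular conditional covariance and $\mu_{t,j}$ is not constant. So $1,x_{t,1},\dots,x_{t,d},\mu_{t,j}$ are linearly independent. By the recursion for $\mu_t(\theta)$, it follows that $\mu_t(\theta)=\mu_t(\theta_0)$ almost surely only for $\theta=\theta_0$, which is therefore the unique minimizer of the limiting criterion. It also follows that $\mathcal I=\E\nabla_t\nabla_t^\top$ is non-singular, where $\nabla_t=\partial\log\mu_t(\theta_0)$. Hence $\widehat\theta$ is consistent, and a Taylor expansion of the score gives
\[
\sqrt T(\widehat\theta-\theta_T)=\mathcal I^{-1}T^{-1/2}\sum_t\nabla_t(\eps_{t,j}-1)+\op(1).
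\]
Here and below, $\nabla_t$ and $\eps_t$ on the right-hand sides belong to the limiting model. At $\theta_0$ we have $(a_0,a^\top,0)\nabla_t=1$, and so $(\E\nabla_t)^\top\mathcal I^{-1}\nabla_t=1$.

Let $\chi(x)$ be either $k_x$ or $\chi_j(x)=x_j-\log x_j-1$. Its first two derivatives with respect to $\log x$ are bounded by $K(1+|x|)$. A second-order Taylor expansion in $\vartheta$, with the moment bounds above, yields
\[
T^{-1/2}\sum_t\{\chi(\widehat\eps_t)-\E_{F_T}\chi\}
=T^{-1/2}\sum_t\Bigl\{\chi(\eps_t)-\E_F\chi-\sum_{j=1}^d\E_F[\eps_{j}\partial_j\chi(\eps)]\,(\eps_{t,j}-1)\Bigr\}+\op(1).
\]
The estimator $\widehat\beta_j$ solves $\log\beta-\Gamma'(\beta)/\Gamma(\beta)=T^{-1}\sum_t\chi_j(\widehat\eps_t)$. The left side is the mean of $\chi_j$ under shape $\beta$, and it has a negative derivative. By the delta method, $\widehat\varphi_T-\varphi_T=\Op(T^{-1/2})$ and
\[
\sqrt T(z_T-\delta_T)=T^{-1/2}\sum_t\zeta_F(\eps_t)+\op(1).
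\]
Here $\zeta_F$ is centred under $F$, and $\zeta_F(x)-k_x$ is a linear combination of $1$, $x_j$ and $\log x_j$, $j\le d$, with coefficients in $H$. The central limit theorem in $H$ gives A2 and A3, with $Z$ having the covariance of $\zeta_{G_0}(\eps)$.

\emph{Assumption A4.} The operator $C$ has kernel $L_{G_0}(u+u')-L_{G_0}(u)L_{G_0}(u')$. This kernel is strictly positive, because $L_{G_0}(u)=\prod_j(1+u_j/\beta_j)^{-\beta_j}$. A compact positive semidefinite integral operator with a strictly positive kernel has a simple largest eigenvalue with a positive eigenfunction \citep[Theorem~XIII.43]{RS}. If $\ip{v_0}Z$ had variance zero, $f$ would be a linear combination of $1$, $x_j$ and $\log x_j$ on $\R^d_+$. Being bounded, it would be constant, whereas its variance is $\lambda>0$.

\emph{Assumption A5.} Let $U$ and $U'$ be the uniform laws on $[1,2]$ and $[2,3]$, and put
\begin{equation}\label{eq:nu}
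\nu=(U-U')\otimes(U-U')\otimes U^{\otimes(d-2)}.
\end{equation}
This signed measure has zero margins and a bounded density with compact support in $\R^d_+$, and $L_\nu>0$. The same is true of its translate $\nu'$ by $(1,0,\dots,0)$, and $L_{\nu'}=e^{-u_1}L_\nu$. For small $|a|$ and $|a'|$ we have $G_0+a\nu+a'\nu'\in\mathcal A$. Since $\ip{v_0}{L_\nu}>0$, A5 holds.

\emph{The constant $b$.} A simple isolated eigenvalue and its normalized eigenfunction depend analytically on the operator. So $b$, defined with $v_0>0$, is real-analytic on $(0,\infty)^d$. It suffices to find one point where $b\ne0$. Let all shapes equal $\beta\to0$. Since $1-L_{G_0}(u)\le\sum_j\beta\log(1+u_j/\beta)$ and $\log(1+x)\le4x^{1/4}$,
\begin{equation}\label{eq:small}
\|1-L_{G_0}\|=O(\beta^{3/4}).
\end{equation}
Put $V=\ip{v_0}{1-k_\eps}\ge0$, so that $f(\eps)=\E V-V$ and $\E V=O(\beta^{3/4})$. The mean of $\ip1{k_\eps}$ tends to one. However, $\ip1{k_\eps}\le1-c$ whenever the first component of $\eps$ exceeds one, which has probability at least $c\beta$. Hence $\E V^2\ge\lambda\ge\ip1{C1}\ge c\beta$. By the Cauchy--Schwarz inequality, $\E V^3\ge(\E V^2)^2/\E V$. Therefore, for small $\beta$,
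\[
\E(V-\E V)^3\ge\frac{\E V^2}{\E V}\,\{\E V^2-3(\E V)^2\}>0,
\]
that is, $b<0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:cons}]
Write $\delta=L_F-L_{G_0}$, which is non-zero for $F\ne G_0$. Part (a) follows from Theorem~\ref{th:rate}(a), since $\Delta_T\to0$.

For (b) and (c) we first show that, for any $\rho_*>0$,
\begin{equation}\label{eq:cont}
\sup_{\rho\ge\rho_*}\ \sup_{z\in H}|D_{G_\varphi,\rho}(z)-D_{G_0,\rho}(z)|\to0\qquad\text{as }\varphi\to\varphi_0 .
\end{equation}
Fix $\eta>0$. For $\varphi$ close to $\varphi_0$, the form of the Gamma density gives $\log\int(dG_0/dG_\varphi)^{1/\eta}dG_0\le\rho_*$. Suppose that $\KL(Q\|G_0)\le\rho$. By the Donsker--Varadhan inequality,
\[
\KL(Q\|G_\varphi)=\KL(Q\|G_0)+\int\log\frac{dG_0}{dG_\varphi}\,dQ\le(1+2\eta)\rho .
\]
By convexity, $(Q+2\eta G_\varphi)/(1+2\eta)$ lies in the ball of radius $\rho$ around $G_\varphi$, and its LT is within $2\eta$ of $L_Q$. The roles of $G_0$ and $G_\varphi$ can be exchanged, and $L_\varphi\to L_{G_0}$. This proves \eqref{eq:cont}. The same mixing argument shows that $D_{G_0,\rho}(z)$ is continuous in $\rho>0$. It is also 1-Lipschitz in $z$. So, whenever $\rho$ is bounded away from zero, \eqref{eq:RD} gives
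\begin{equation}\label{eq:fixed}
R_T=D_{G_0,\rho}(\delta)+\op(1),\qquad\widehat c_T=D_{G_0,\rho}(0)+\op(1).
\end{equation}

(c) Take $\delta=b\rho_0\delta'$, with $\delta'$ as in the proof of Theorem~\ref{th:rate}(c). By \eqref{eq:D1}, $D_{G_0,\rho_0}(\delta)-D_{G_0,\rho_0}(0)=-|b|\rho_0+o(\rho_0)$. This is negative for small $\rho_0$, and \eqref{eq:fixed} finishes the proof.

(b) Let $\nu$ be as in \eqref{eq:nu}, and put $m(x)=\min(1,|x|)$. The moment condition on $W$ gives $\|1-k_x\|\le Km(x)$. By concavity, $1-k_x(u)\ge m(x)(1-e^{-\min_ju_j})$. Since $L_\nu>0$, there is a $c_1>0$ such that
\begin{equation}\label{eq:cone}
\ip{1-L_Q}{L_\nu}\ge c_1\|1-L_Q\|\qquad\text{for every law }Q.
\end{equation}

Let all shapes equal $\beta\to0$, and put $r_0=D_{G_0,\rho_0}(0)$. We have $\KL(U^{\otimes d}\|G_0)=O(\log(1/\beta))$. So the ball of radius $\rho_0$ contains a mixture of $G_0$ and $U^{\otimes d}$ that gives weight $c/\log(1/\beta)$ to the latter. By \eqref{eq:small}, it follows that $r_0\ge c/\log(1/\beta)$ and $\|1-L_{G_0}\|=o(r_0)$. By \eqref{eq:cone}, we can therefore fix $\beta$ so small that every $y=L_Q-L_{G_0}$ with $\|y\|\ge r_0/2$ satisfies
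\[
-\ip y{L_\nu}\ge c_1\|y\|-(c_1+\|L_\nu\|)\,\|1-L_{G_0}\|\ge c_1r_0/4 .
\]
Take $F=G_0-a\nu\in\mathcal A$, so that $\delta=-aL_\nu$. If $a>0$ is small enough, then
\[
\|y-\delta\|^2\le\|y\|^2-ac_1r_0/4\quad\text{if }\|y\|\ge r_0/2,\qquad
\|y-\delta\|\le3r_0/4\quad\text{otherwise}.
\]
For $\rho\ge\rho_0$ we have $r_0\le D_{G_0,\rho}(0)\le1$. Hence $D_{G_0,\rho}(\delta)\le D_{G_0,\rho}(0)-c$ for all $\rho\ge\rho_0$, with $c>0$ independent of $\rho$. By \eqref{eq:fixed}, the power tends to zero.
\end{proof}

\end{document}
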